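# Beyond Linear Learners: Data and Time for Exact Teaching of ReLU Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear classifier on $\{0,1\}^d$ can be taught exactly to a linear maximum-margin learner with $2d+2$ examples. We study how much of this survives when the learner is a randomly initialized ReLU network of fixed depth, taken in the infinite-width kernel limit and trained by gradient flow on the cross-entropy loss. The teacher chooses correctly labeled examples and their weights.

For every Boolean target, and any sufficiently large singly exponential time budget, the number of distinct examples needed is the inverse squared kernel margin, up to polynomial factors in $d$. For a halfspace with random Gaussian weights, this gives a threshold at $2^{(2/3+o(1))d}$ examples with high probability. With any smaller exponent, every teacher needs doubly exponential time.

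The restriction on time cannot be removed. Comparing two large binary integers has superpolynomially small margin, yet an explicit set of $2d-6$ weighted examples eventually teaches it exactly, with high probability. Every label in this set is determined by the leading bits alone.

## 1 Introduction

*Exact learning*, in which a trained model must be correct on every input, can require exponentially many random examples even for simple rules. György, Lattimore, Lazić and Szepesvári (2025) illustrate this with the function $h_\ge$ that compares two $d/2$-bit integers. The symmetries of a multilayer perceptron force it to use $\Omega(2^{d/2})$ uniformly random examples on this task.

One remedy they propose is *teaching* (Goldman and Kearns, 1995), where the examples are selected by someone who knows the rule. Their Proposition B.1 shows that $2d+2$ examples teach any linear classifier on the hypercube to the linear maximum-margin learner. They expect this to deteriorate for neural networks, attributing the difficulty to symmetry and expressive power. They also observe experimentally that gradient flow is slow on a good teaching set.

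Existing results do not say how large the deterioration is. Liu and Zhu (2016) and Kumar et al. (2021) teach parameters or decision boundaries using examples from a continuous domain. Back de Luca et al. (2025) teach arithmetic exactly to ensembles of infinitely wide networks, using a task-specific encoding and repeated application of the network. Back de Luca and Fountoulakis (2026) prove exponential lower bounds for eliminating *every* incorrect model in a class, which a teacher of one particular learner need not do.

We consider the network on the original task, in the neural tangent kernel limit, with random initialization and cross-entropy gradient flow. Our finding for this learner is the following:

> **Within singly exponential time, no teacher can beat the margin bound on the number of examples by more than a polynomial factor. With doubly exponential time, a teacher sometimes can.**

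Section 2 defines the learner. Section 3 gives the lower bound and a matching teacher, and evaluates both for random halfspaces and for $h_\ge$. Section 4 constructs a linear-size teaching set for $h_\ge$. Section 5 considers objections and limitations, and Section 6 concludes.

## 2 From linear learners to wide networks

Let $\mathcal X=\{0,1\}^d$ and let $h:\mathcal X\to\{\pm1\}$ be the target. A function $f:\mathcal X\to\mathbb R$ is *exact* if $\operatorname{sgn} f=h$, where $\operatorname{sgn}0=1$.

**The network.** Each bit is one-hot encoded, so the network receives $(x,\mathbf 1-x)/\sqrt d$. Two encoded inputs have inner product
$$u(x,x')=1-\operatorname{dist}(x,x')/d,$$
where $\operatorname{dist}$ is the Hamming distance. The network is fully connected, with $L\ge1$ hidden ReLU layers and no biases. Its infinite-width limit (Jacot et al., 2018; Lee et al., 2019) is described by $\Sigma_0(u)=\Theta_0(u)=u$ and
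$$\Sigma_l=\omega(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\,\omega'(\Sigma_{l-1}),\qquad \omega(u)=\frac{u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi}.$$

Put $\varphi=\Theta_L$, and define the matrices $K(x,x')=\varphi(u(x,x'))$ and $\Sigma(x,x')=\Sigma_L(u(x,x'))$. Both are positive definite. We write $K_x=K(x,\cdot)$ and $\kappa=K(x,x)=L+1$. Functions on $\mathcal X$ carry the kernel norm $\|f\|^2=f^\top K^{-1}f$.

Throughout, $L$ is fixed and $d$ is sufficiently large. Positive constants $c,C$ and asymptotic notation may depend on $L$.

**Training.** A teacher chooses a set $S\subseteq\mathcal X$, labeled by $h$, and a probability vector $\nu$ on $S$. The size of the teaching set is $|S|$, so repetition and weighting are free. With $\ell(s)=\log(1+e^{-s})$, the loss is $\mathcal L_\nu(f)=\sum_x\nu(x)\ell(h(x)f(x))$. The learner is the process
$$f_0\sim\mathcal N(0,\tau^2\Sigma),\qquad \dot f_t=-\nabla\mathcal L_\nu(f_t)=\sum_{x\in S}\frac{\nu(x)h(x)}{1+e^{h(x)f_t(x)}}K_x. \tag{1}$$
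Here $\tau\in(0,1]$ scales the initial output, and $\tau=1$ is the standard initialization. All our statements about training concern this limiting process.

**Margins.** The maximum-margin function of $S$ is
$$f_S=\arg\min\{\|f\|: h(x)f(x)\ge1\text{ for all }x\in S\}.$$
The quantity $B(h)=\|f_{\mathcal X}\|^2$ is the inverse squared margin of the target on the whole domain. It is always at most $Cd^22^d$.

## 3 Teaching in exponential time is governed by the margin

A small margin does not by itself give a lower bound on teaching, because exactness only requires correct signs. Our first result shows that it does give one when time is limited, even if the teacher watches the learner.

**Theorem 3.1 (Every teacher pays in examples or in time).** *Let $h$ be any target, $n\ge1$ and $T\ge3$. Suppose the teacher uses at most $n$ distinct inputs during $[0,T]$. The teacher may observe $f_0$ and change the weights over time. Then*
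$$\mathbb P(f_t\text{ is exact for some }t\le T)\le \frac{Cd^4\log T}{\tau}\sqrt{\frac{n}{B(h)}}.$$

All proofs are in Appendix B. The initial function contains a small amount of independent noise at every input. Overcoming this noise everywhere requires the learner to move a distance of about $\sqrt{B(h)}$, whereas $n$ examples move it only about $\sqrt n\log T$.

The bound is matched by a teacher who sees nothing of the initialization.

**Theorem 3.2 (A matching teacher).** *For every target $h$ there is a set $S$ with $|S|\le4\kappa B(h)$ with the following property. For every $T\ge B(h)e^{C\sqrt d}$, there are fixed weights on $S$, depending on $T$ but not on $f_0$, for which $f_T$ is exact with probability at least $1-e^{-d}$.*

The set is a standard greedy coreset (Har-Peled et al., 2007). The difficulty is that gradient flow approaches the maximum-margin direction only logarithmically (Soudry et al., 2018). We avoid this wait by choosing weights for which $\mathbb Ef_T$ is *exactly* a multiple of $f_S$ at the prescribed time.

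Thus, for $\tau=1$ and $B(h)e^{C\sqrt d}\le T\le\exp(\operatorname{poly}(d))$, the least number of examples giving success probability $1/2$ is $B(h)$ up to polynomial factors in $d$. This range of $T$ is nonempty for every target.

**Random linear rules.** We can determine the exponent for a typical halfspace.

**Theorem 3.3 (The exponent is two thirds).** *Let $w\sim\mathcal N(0,I_d)$ and $h_w(x)=\operatorname{sgn}\langle w,2x-\mathbf 1\rangle$. With probability $1-o(1)$ over $w$,*
$$d^{-1}2^{2d/3}\le B(h_w)\le d^32^{2d/3}.$$

For such a $w$ and $\tau=1$, the preceding theorems have two consequences:

- With $2^{(2/3+o(1))d}$ examples, a teacher achieves exactness at time $2^{(2/3+o(1))d}$ with probability at least $1-e^{-d}$.
- For fixed $\epsilon>0$, a teacher with at most $2^{(2/3-\epsilon)d}$ examples achieves exactness by time $\exp(2^{\epsilon d/3})$ with probability at most $2^{-\epsilon d/6+o(d)}$.

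For the linear model ($L=0$), in contrast, $d+1$ weighted examples and time $2^{O(d\log d)}$ suffice for every halfspace (Remark B.2). One hidden layer therefore makes teaching within singly exponential time exponentially more expensive.

**Comparing integers.** Let $d=2m$. Read an input as two $m$-bit integers $a,b$, with $a_1,b_1$ the most significant bits, and put $h_\ge=\operatorname{sgn}(a-b)$. The next estimate transfers results of Beigel (1994) and Klivans and Servedio (2006) on decision lists to our kernel.

**Proposition 3.4.** $\exp(cm^{1/3})\le B(h_\ge)\le\exp(m^{1/3}\log^Cm)$.

In particular, for $\tau=1$, every polynomial-size teaching set for $h_\ge$ needs time $\exp(\exp(\Omega(m^{1/3})))$ to succeed with constant probability.

## 4 Beyond the margin bound

One might suspect that no polynomial-size set teaches $h_\ge$ to the network at all. We now construct one of linear size.

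**The teaching set.** Regard an input as $m$ pairs $a_jb_j$, and put $z_j=a_j-b_j$. We write the input as $(a_1b_1,y)$, where the *tail* $y$ consists of pairs $2,\dots,m$. Exchanging the two bits in every pair of $y$ gives its mirror image $\bar y$.

Let $2^k\le m<2^{k+1}$. For $e\in\{0,1\}^k$, the truncated Walsh vector $W_e\in\{\pm1\}^m$ has entries $W_e(j)=(-1)^{\langle e,\operatorname{bin}(j-1)\rangle}$, where $\operatorname{bin}$ lists the $k$ lowest binary digits. Take any $m-1$ distinct vectors $s_1,\dots,s_{m-1}$ from the list $\pm W_e$. With $\mathbf e_j$ the unit vectors, define
$$\zeta^1=\mathbf e_2,\qquad \zeta^i=\mathbf e_{i+1}-\mathbf e_i\quad(2\le i\le m-1).$$

Pair $j$ of the tail $y_i$ is $10$ if $\zeta^i_j=1$ and $01$ if $\zeta^i_j=-1$. Otherwise it is $11$ or $00$, according to whether $s_i(j)$ is $1$ or $-1$. The teaching set is
$$S_m=\{(10,y_1),(01,\bar y_1)\}\ \cup\ \bigcup_{i=2}^{m-1}\{(10,y_i),(10,\bar y_i),(01,y_i),(01,\bar y_i)\}.$$
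It has $4m-6=2d-6$ elements and does not depend on the depth.

**Theorem 4.1 (A linear-size teaching set).** *For every fixed $L\ge1$ and all sufficiently large $m$, the following hold for the target $h_\ge$.*

*(a) The function $f_{S_m}$ is positive when $a>b$, negative when $a<b$, and zero when $a=b$. Its nonzero values have magnitude at least $d^{-m}$. In particular, it is exact.*

*(b) Let $M=4\sqrt{\kappa d}$ and give $x\in S_m$ weight proportional to $e^{Mh_\ge(x)}$. With probability at least $1-e^{-d}$, the function $f_t$ is exact for all $t\ge\exp(d^d)$.*

*(c) Every set $S$ for which $f_S$ is exact has $|S|\ge m/\log_2(m+1)$.*

The unequal weights in (b) serve only to decide the inputs with $a=b$, on which $f_{S_m}$ vanishes.

**Why the shortcut is not taken.** Every example in $S_m$ has $a_1\ne b_1$, so no example shows that a lower bit matters. The linear maximum-margin learner accordingly returns the shortcut $a_1-b_1$, while the network learns the entire comparison.

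The reason is that all the examples are support vectors. Showing one tail under both leading pairs forces the two outputs to sum to zero. Only the two examples with $i=1$ lack such partners, and they create a preference for $z_2>0$. The examples with $i=2$ must cancel that preference on their own tails. Since $\zeta^2=\mathbf e_3-\mathbf e_2$, they create a weaker preference for $z_3>0$ in doing so. This continues down the chain, losing a factor of order $\sqrt d$ at each link. The resulting amplitudes act as place values.

## 5 Alternative views

**Symmetry explains the difficulty.** The linear model and the network are both equivariant under coordinate permutations, bit flips and label flips. These symmetries therefore cannot explain the gap in Section 3. Nor is expressive power always an obstacle, since $S_m$ teaches the network and fails to teach the linear learner.

**The learner could be changed.** Theorem 3.1 depends on the random initial function. Shrinking it by a polynomial factor changes the bound only polynomially, but the theorem says nothing if $f_0=0$. It also uses the logarithmic growth of cross-entropy gradient flow, and does not cover normalized gradients or feature learning.

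**The small set is too slow to be useful.** It is slow, and Section 3 shows that with standard initialization every polynomial-size set must also take doubly exponential time. The example shows that the existence of a small maximum-margin teaching set can say very little about the cost of teaching the corresponding gradient learner.

## 6 Conclusion

For randomly initialized ReLU networks in the kernel regime, the margin determines the number of examples needed for exact teaching by cross-entropy gradient flow in singly exponential time, up to polynomial factors. The linear-size guarantee of György et al. (2025) consequently fails by an exponential factor on random halfspaces under this time budget. For their comparison function it can be recovered, at a necessarily doubly exponential cost in time. We have not determined whether *every* halfspace has a polynomial-size teaching set when time is unlimited.

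## Appendix A: Further Related Works

It is known that every bounded kernel has a superpolynomially small margin on some Boolean halfspace (Buhrman et al., 2007; Sherstov, 2008). Kothari and Livni (2019) prove norm lower bounds for Euclidean kernels on the hypercube, in the setting of conjunctions. Such results concern representation, and Theorem 4.1 shows that they do not automatically bound teaching sets. Theorem 3.1 supplies that implication under a time constraint.

The harm caused by a random initial function in kernel regression is studied by Zhang et al. (2020) and Chen et al. (2024). Back de Luca et al. (2025) suppress the same noise by averaging networks. Our lower bound concerns correctness on all inputs and holds for every choice of training examples.

Several proof ingredients are established. The expansion of the kernel near $1$ appears in Bietti and Bach (2021). Inequality (4) below is standard, and is used for logistic regression by Ji and Telgarsky (2019). The residual in the proof of Theorem 4.1(b) follows Soudry et al. (2018). Geometric decay in banded linear systems, which underlies our construction, is classical (Demko et al., 1984).

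## Appendix B: Proofs

### B.1 Preliminaries

**Lemma B.1.** *The kernels have the following properties.*

1. *On $[0,1]$, $\varphi(u)=\sum_k\varphi_ku^k$ with all $\varphi_k\ge0$. Moreover, $\varphi_0,\varphi_1\ge c$, and $\varphi_k\ge ck^{-5/2}$ for even $k\ge2$.*
2. *$\lambda I\preceq\Sigma\preceq K$, where $\lambda=c/d^2$.*
3. *$\varphi(1)-\varphi(1-\epsilon)=(\gamma+o(1))\sqrt\epsilon$ as $\epsilon\downarrow0$, for some $\gamma>0$.*

*Proof.* We have $\omega(0)=1/\pi$, $\omega(1)=1$ and $\omega'(u)=1/2+\arcsin(u)/\pi$. Hence $\omega$ and $\omega'$ have nonnegative Taylor coefficients, and those of $\omega$ satisfy the bounds in (1). By the recursion, $\Sigma_L-2^{1-L}\omega$ and $\varphi-\Sigma_L$ have nonnegative coefficients. This proves the first claim, and the same coefficient bounds for $\Sigma_L$.

Let $J_k$ be the set of coordinates seen in $k$ independent uniform draws from $\{1,\dots,d\}$. Then
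$$u(x,x')^k=\sum_J\mathbb P(J_k=J)\,\mathbf 1(x_J=x'_J). \tag{2}$$
Each summand is a positive semidefinite matrix, so $\Sigma\preceq K$. For $k\ge d\log(2d)$, all coordinates are seen with probability at least $1/2$, so the matrix (2) dominates $I/2$. Summing over even such $k$ gives $\Sigma\succeq c(d\log d)^{-3/2}I$, which proves the second claim.

Finally, $\omega'(1)=1$ gives $\Sigma_l(1-\epsilon)=1-\epsilon+o(\epsilon)$, and $\omega'(1-\epsilon)=1-\sqrt{2\epsilon}/\pi+o(\sqrt\epsilon)$. The recursion yields the third claim with $\gamma=(\sqrt2/\pi)(1+\dots+L)$. ∎

We use three elementary properties of the kernel norm. First, $|f(x)|\le\sqrt\kappa\|f\|$. Second, $|\psi^\top f|\le\|f\|\sqrt{\psi^\top K\psi}$. Third, $ff^\top\preceq AK$ implies $\|f\|^2\le A$.

By Lemma B.1, any prescribed values on $S$ are attained by a unique $v\in\operatorname{span}\{K_x:x\in S\}$, and this *interpolant* satisfies
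$$\|v\|^2\le\lambda^{-1}\sum_{x\in S}v(x)^2. \tag{3}$$

The optimality conditions say that $f=f_S$ if and only if $f=\sum_{x\in S}\alpha_xh(x)K_x$, where $\alpha\ge0$ and $hf\ge1$ on $S$, with equality wherever $\alpha_x>0$. In that case $\sum_x\alpha_x=\|f_S\|^2$.

Write $g_t=f_t-f_0$. From (1), $\|g_t\|\le\sqrt\kappa\,t$. For any $v$ and any time-dependent weights, differentiating $\|g_t-v\|^2$ and using convexity gives
$$\|g_t-v\|^2+2\int_0^t\mathcal L_{\nu_s}(f_s)\,ds\le\|v\|^2+2\int_0^t\mathcal L_{\nu_s}(f_0+v)\,ds. \tag{4}$$
Lastly, $\mathbb E\|f_0\|_\infty^2\le Cd$, since $f_0$ has $2^d$ centered Gaussian coordinates of variance at most one.

### B.2 Proof of Theorem 3.1

Write $B=B(h)$.

*The learner cannot move far.* Fix a realization, and let $S$ be the set of inputs used during $[0,T]$. Let $v$ interpolate $h\log T-f_0$ on $S$. Then $\mathcal L_\nu(f_0+v)\le1/T$ for all weights $\nu$ on $S$. By (3) and (4), for every $t\le T$,
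$$\|g_t\|\le2\|v\|+\sqrt2\le G:=2\sqrt{n/\lambda}\,(\log T+\|f_0\|_\infty)+\sqrt2.$$
The variable $G$ does not depend on the teacher, and $\mathbb EG^2\le Cnd\log^2T/\lambda$.

*Exactness requires a long move.* Let $\alpha$ be the coefficients of $f_{\mathcal X}$. Put $p=\alpha/B$ and $\psi_x=p_xh(x)$. Then $p$ is a probability vector and $\psi^\top K\psi=1/B$. Consequently $\sum_xp_x^2\le1/(\lambda B)$.

By Lemma B.1, we may write $f_0=\tau(\sqrt\lambda\,\xi+f')$, where $\xi\sim\mathcal N(0,I)$ and $f'\sim\mathcal N(0,\Sigma-\lambda I)$ are independent. Define $q_x=p_x(\operatorname{sgn}\xi_x-h(x))$. Every exact $f$ satisfies
$$q^\top f=\sum_xp_x\big(f(x)\operatorname{sgn}\xi_x-|f(x)|\big)\le0.$$
Put $\mu=\sqrt{2/\pi}$. If $f_t$ is exact for some $t\le T$, it follows that
$$\mu\le|q^\top\xi-\mu|+\frac{|q^\top f'|}{\sqrt\lambda}+\frac{G\sqrt{q^\top Kq}}{\tau\sqrt\lambda}. \tag{5}$$

The variable $q^\top\xi=\sum_xp_x(|\xi_x|-h(x)\xi_x)$ has mean $\mu$ and variance at most $2/(\lambda B)$. By independence,
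$$\mathbb E(q^\top f')^2\le\mathbb E\,q^\top Kq=\kappa\sum_xp_x^2+\frac1B\le\frac{2\kappa}{\lambda B}.$$
By Cauchy–Schwarz, the right side of (5) has expectation at most $C\tau^{-1}\lambda^{-3/2}\log T\sqrt{nd/B}$. Markov's inequality and $\lambda=c/d^2$ give the theorem. ∎

### B.3 Proof of Theorem 3.2

*Choosing the set.* Start from $S=\emptyset$ and $f_S=0$. While some $x$ has $h(x)f_S(x)<1/2$, replace $S$ by $S'=S\cup\{x\}$. The function $f_S$ is the point of least norm in a convex set containing $f_{S'}$, so
$$\|f_{S'}\|^2-\|f_S\|^2\ge\|f_{S'}-f_S\|^2\ge\frac1{4\kappa}.$$
All these squared norms are at most $B=B(h)$. The process therefore ends with $|S|\le4\kappa B$ and $hf_S\ge1/2$ on $\mathcal X$.

*Choosing the weights.* For weights $\nu$ on $S$, let $F_\nu=\mathbb Ef_T=\mathbb Eg_T$. This is continuous in $\nu$, by continuous dependence of the flow and the bound $\|g_T\|\le\sqrt\kappa T$. Map $\nu$ to the set of probability vectors supported on the minimizers of $hF_\nu$ over $S$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $\nu$.

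Thus there is a number $M$ such that $hF_\nu\ge M$ on $S$, with equality on the support of $\nu$. To bound $M$, put $s=4\sqrt{\kappa d}+\log4$ and apply (4) with $v=(s+\|f_0\|_\infty)f_{\mathcal X}$. The loss decreases along the flow, so Jensen's inequality gives
$$\ell(M)=\mathcal L_\nu(F_\nu)\le\mathbb E\mathcal L_\nu(f_T)\le e^{-s}+\frac{B\,\mathbb E(s+\|f_0\|_\infty)^2}{2T}\le2e^{-s}$$
when $T\ge Be^{C\sqrt d}$. Hence $M>0$, and then $\ell(M)\ge e^{-M}/2$ gives $M\ge4\sqrt{\kappa d}$.

By (1), $F_\nu$ is a nonnegative combination of the functions $h(x)K_x$ with $\nu(x)>0$. The optimality conditions now show that $F_\nu=Mf_S$. In particular, $hF_\nu\ge2\sqrt{\kappa d}$ on all of $\mathcal X$.

*Concentration.* Write $f_0=\tau\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Since $\Sigma\preceq K$, the map $\xi\mapsto f_0$ is $1$-Lipschitz into the kernel norm. Gradient flow of a convex function is nonexpansive, so each $f_T(x)$ is a $\sqrt\kappa$-Lipschitz function of $\xi$. Gaussian concentration gives
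$$\mathbb P(h(x)f_T(x)\le0)\le\exp\big(-4\kappa d/(2\kappa)\big)=e^{-2d}.$$
A union bound over $\mathcal X$ completes the proof. ∎

**Remark B.2.** The last two steps also apply when $L=0$, working in the $(d+1)$-dimensional space of affine functions. For a halfspace, Carathéodory's theorem for cones expresses $f_{\mathcal X}$ using at most $d+1$ support vectors. These form a set $S$ with $f_S=f_{\mathcal X}$. Every Boolean halfspace has a strict representation with integer coefficients of size $2^{O(d\log d)}$ (Muroga et al., 1961), so $B\le2^{O(d\log d)}$. This gives the linear comparison in Section 3.

### B.4 Proof of Theorem 3.3

Put $N=2^d$, $\epsilon=N^{-1/3}$ and $s(x)=\langle w,2x-\mathbf 1\rangle/\sqrt d$. The variables $s(x)$ are standard Gaussians with correlations $r(x,x')=2u(x,x')-1$.

*Upper bound.* The function $f=s/\epsilon+h_w\mathbf 1(|s|<\epsilon)$ satisfies $h_wf\ge1$. As matrices, $K\succeq\varphi_1r/2$ and $ss^\top\preceq\|w\|_2^2\,r$. Hence $\|s\|^2\le2\|w\|_2^2/\varphi_1$. Bounding the second term of $f$ by (3) gives
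$$\mathbb EB(h_w)\le C(d/\epsilon^2+N\epsilon/\lambda)=O(d^2N^{2/3}).$$
Markov's inequality gives the upper bound.

*Lower bound.* Let $\psi(x)=(s(x)/\epsilon)\exp(-s(x)^2/(2\epsilon^2))$. This has the sign of $h_w$, so
$$\|\psi\|_1^2\le(\psi^\top f_{\mathcal X})^2\le B(h_w)\,\psi^\top K\psi. \tag{6}$$

For $Y\sim\mathcal N(0,v)$ we have
$$\mathbb Ee^{-Y^2/(2\epsilon^2)}=\frac{\epsilon}{(v+\epsilon^2)^{1/2}},\qquad \mathbb EY^2e^{-Y^2/(2\epsilon^2)}=\frac{v\epsilon^3}{(v+\epsilon^2)^{3/2}}.$$
Apply these to the independent variables $(s(x)\pm s(x'))/\sqrt2$, whose variances are $1\pm r$. The result is
$$\mathbb E\,\psi(x)\psi(x')=\frac{r\epsilon^4}{\big((1+\epsilon^2)^2-r^2\big)^{3/2}}.$$

The $2N$ pairs with $|r|=1$ each contribute at most $\epsilon$ in absolute value. All other pairs have $1-r^2\ge2/d$. By Hoeffding's inequality, at most a fraction $2e^{-\sqrt d/2}$ of all pairs have $|r|>d^{-1/4}$. The average of $(1-r^2)^{-3/2}$ over pairs with $|r|<1$ is therefore $1+o(1)$. Thus
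$$\mathbb E\,\psi^\top K\psi=O(N\epsilon+N^2\epsilon^4)=O(N^{2/3}),$$
and $\psi^\top K\psi\le\sqrt d\,N^{2/3}$ with probability $1-o(1)$.

Let $Z$ count the inputs with $\epsilon\le s(x)\le2\epsilon$. Then $\mathbb EZ=(1+o(1))N\epsilon/\sqrt{2\pi}$. Antipodal inputs cannot both be counted. For $|r|<1$, the joint density of $s(x),s(x')$ is at most $1/(2\pi\sqrt{1-r^2})$. Hence
$$\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2.$$
Chebyshev's inequality gives $\|\psi\|_1\ge e^{-2}Z\ge cN^{2/3}$ with probability $1-o(1)$. Substituting both estimates into (6) proves the lower bound. ∎

### B.5 Proof of Proposition 3.4

*Upper bound.* Klivans and Servedio (2006) prove that a decision list of length $n$ is the sign of an integer polynomial of degree $\tilde O(n^{1/3})$ whose absolute coefficients sum to $2^{\tilde O(n^{1/3})}$. The function $h_\ge$ is a decision list of length $2m$ in the variables $a_j(1-b_j)$ and $b_j(1-a_j)$. Doubling its polynomial and adding a constant $\pm1$ gives margin at least one.

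Each nonzero monomial is the indicator $\chi$ of a subcube fixing a set $J$ of at most $k$ coordinates, where $k=\tilde O(m^{1/3})$ may be taken even. For nonempty $J$ we have $\mathbb P(J_k=J)\ge d^{-k}$, so (2) gives $K\succeq\varphi_kd^{-k}\chi\chi^\top$. Hence $\|\chi\|^2\le d^k/\varphi_k$. Also $\|\mathbf 1\|^2\le1/\varphi_0$. The triangle inequality gives the upper bound.

*Lower bound.* Put $B=B(h_\ge)$, $k=\lceil m^{1/3}\rceil$ and $m'=\lfloor m/2\rfloor$. We may assume $\kappa B\le e^{k/8}/4$, since otherwise there is nothing to prove.

For $y\in\{0,1\}^{m'}$, indexed by the last $m'$ positions, generate a random input $X_y$ as follows. Set $a_j-b_j=(-1)^j$ wherever $y_j=1$. Make every other pair independently $00$ or $11$ with equal probability. The label of $X_y$ is a deterministic function $H(y)$. It equals $(-1)^j$ for the most significant $j$ with $y_j=1$, and $H(0)=1$.

Write $f_{\mathcal X}=K\beta$, and split $K=K^{\le}+K^{>}$ after degree $k$ in the power series of $\varphi$. Both parts are positive semidefinite. Since the pairs of $X_y$ are independent, $F(y)=\mathbb E(K^{\le}\beta)(X_y)$ is a polynomial of degree at most $k$. Cauchy–Schwarz gives $|F|\le\sqrt{\kappa B}$.

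Let $X'_y$ be an independent copy of $X_y$. The number $D$ of the first $m-m'$ pairs on which they differ is binomial with success probability $1/2$, and $u(X_y,X'_y)\le1-D/m$. Cauchy–Schwarz now gives
$$\big(\mathbb E(K^{>}\beta)(X_y)\big)^2\le B\,\mathbb EK^{>}(X_y,X'_y)\le\kappa B\left(\frac{1+e^{-k/m}}2\right)^{m/2}\le\kappa Be^{-k/8}\le\frac14.$$
Therefore $HF\ge1/2$ everywhere.

We finish with Beigel's doubling argument. A univariate polynomial bounded by $2$ in absolute value on $\{0,\dots,n\}$, with derivative of magnitude at least $1$ somewhere in $[0,n]$, has degree at least $\sqrt{n/5}$. This is the Ehlich–Zeller and Rivlin–Cheney inequality; see Nisan and Szegedy (1994). By symmetrization, a polynomial of degree at most $k$ on $\{0,1\}^{6k^2}$ that equals $1$ at the origin and is negative at all unit vectors must exceed $2$ in absolute value somewhere.

Divide the last $m'$ positions into consecutive blocks of length $12k^2$, ignoring any remainder. Start at $y=0$ and process the blocks from least to most significant. The next block has $6k^2$ positions with $(-1)^j=-H(y)$. Apply the preceding fact to $F(y+y')/F(y)$, with $y'$ supported on these positions. This gives a new $y$ at which $|F|$ has at least doubled. Consequently
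$$\sqrt{\kappa B}\ge2^{\lfloor m'/(12k^2)\rfloor-1}.\qquad∎$$

### B.6 Proof of Theorem 4.1(a)

Write $S=S_m$ and $h=h_\ge$. All estimates below are uniform in the indices and the test input.

**Step 1: Distances and slopes.** Put $\rho_{il}=\langle s_i,s_l\rangle/m$. Suppose the lowest bit in which $e$ and $e'$ differ is $v\in\{0,\dots,k-1\}$. Then $W_eW_{e'}$ is constant on aligned blocks of length $2^v$ and sums to zero on aligned blocks of length $2^{v+1}$. Hence $|\langle W_e,W_{e'}\rangle|\le2^v\le m/2$. For a given $e$ there are $2^{k-1-v}$ such $e'$. Including signs and the vector $-s_i$, we obtain
$$\rho_{il}\le\tfrac12\quad(i\ne l),\qquad \sum_{l\ne i}|\rho_{il}|\le k+1. \tag{7}$$
For $i\ne l$, both $\operatorname{dist}(y_i,y_l)$ and $\operatorname{dist}(y_i,\bar y_l)$ equal $m(1-\rho_{il})+O(1)$.

For $0\le r<r'\le d$, define
$$\Phi(r)=\varphi(1-r/d),\qquad \sigma(r,r')=\frac{\Phi(r)-\Phi(r')}{r'-r}.$$
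The function $\Phi$ is convex and decreasing, so $\sigma$ is nonincreasing in each argument. Lemma B.1 gives
$$\sigma(r,r')\ge\varphi_1/d,\qquad \sigma(0,r)\le C/\sqrt{rd}, \tag{8}$$
and, for fixed $r<r'$,
$$\Phi(r)-\Phi(r')=(\gamma+o(1))\,d^{-1/2}(\sqrt{r'}-\sqrt r). \tag{9}$$

The derivative $\varphi'$ is Lipschitz on $[0,4/5]$. Thus, if $i\ne l$ and $r,r'$ are within $D\le2\sqrt d$ of $m(1-\rho_{il})$, then (7) gives
$$\sigma(r,r')=\frac{\varphi'((1+\rho_{il})/2)+O(D/d)}d. \tag{10}$$

For an arbitrary tail $y$, put
$$r_i=\operatorname{dist}(y,y_i),\qquad \bar r_i=\operatorname{dist}(y,\bar y_i),\qquad R_i=\frac{r_i+\bar r_i}2,\qquad p_i=\langle\zeta^i,z\rangle.$$
Checking one pair at a time gives $r_i=R_i-p_i$ and $\bar r_i=R_i+p_i$. Each position in the support of $\zeta^i$ contributes exactly $1$ to $R_i$. In particular, $R_i\ge2$ for $i\ge2$.

**Step 2: A candidate solution.** Consider $f=\sum_{x\in S}\alpha_xh(x)K_x$ with
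$$\alpha_{(10,y_i)}=\alpha_{(01,\bar y_i)}=\beta_i+\eta_i,\qquad \alpha_{(10,\bar y_i)}=\alpha_{(01,y_i)}=\beta_i-\eta_i.$$
We impose $\eta_1=\beta_1$, which accounts for the two inputs missing when $i=1$. This $f$ changes sign when $a$ and $b$ are exchanged. Define
$$\begin{aligned}P_i(y)&=\Phi(r_i)-\Phi(r_i+2)+\Phi(\bar r_i)-\Phi(\bar r_i+2),\\ Q_i(y)&=\Phi(r_i)+\Phi(r_i+2)-\Phi(\bar r_i)-\Phi(\bar r_i+2).\end{aligned}$$
Direct substitution gives
$$f=\begin{cases}z_1\sum_i\beta_iP_i(y)+\sum_i\eta_iQ_i(y),&z_1=\pm1,\\[2pt] 2\sum_i\eta_i\big(\Phi(r_i+1)-\Phi(\bar r_i+1)\big),&z_1=0.\end{cases} \tag{11}$$

Mirroring $y$ preserves $P_i$ and negates $Q_i$. Form the matrices $P_{li}=P_i(y_l)$ and $Q_{li}=Q_i(y_l)$. Then $hf=1$ on $S$ provided that
$$(P\beta)_l=1,\quad(Q\eta)_l=0\quad(l\ge2),\qquad (P\beta)_1+(Q\eta)_1=1. \tag{12}$$

**Step 3: Solving for $\eta$.** For $i\ne l$, the inner product $\langle\zeta^i,\zeta^l\rangle$ is $-1$ if $|i-l|=1$ and zero otherwise. Since $Q_i(y)=0$ whenever $p_i=0$, the symmetric matrix $Q$ is exactly tridiagonal.

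Its first diagonal entry is $\Phi(0)-\Phi(4)=\Theta(d^{-1/2})$. By (9), the others all equal
$$q=\Phi(0)+\Phi(2)-\Phi(4)-\Phi(6)=(\gamma+o(1))\,d^{-1/2}(2+\sqrt6-\sqrt2).$$
Write $Q_{i,i-1}=-q_i$. With $r=\operatorname{dist}(y_i,y_{i-1})$, (10) gives
$$q_i=4\sigma(r-2,r+2)=(4+o(1))\frac{\varphi'((1+\rho_{i,i-1})/2)}d=\Theta(1/d). \tag{13}$$

Set $q_m=\theta_m=0$, and define $\theta_i=q_i/(q-q_{i+1}\theta_{i+1})$ for $i=m-1,\dots,2$. Backward induction gives $0<\theta_i<1$, and therefore
$$\theta_i=(1+o(1))\,q_i/q=\Theta(d^{-1/2}). \tag{14}$$
Take $\eta_i=\theta_i\eta_{i-1}$ for $i\ge2$. Then $(Q\eta)_l=0$ for all $l\ge2$. Also $(Q\eta)_1=\mu\beta_1$, where $\mu=Q_{11}-q_2\theta_2=\Theta(d^{-1/2})$.

**Step 4: Solving for $\beta$.** The remaining equations in (12) are $(P+\mu\mathbf e_1\mathbf e_1^\top)\beta=\mathbf 1$. Put $\delta=4\varphi'(1/2)/d$. By (9), the diagonal entries of $P$ are $\Theta(d^{-1/2})$. By (10), its other entries are $\delta+O((|\rho_{il}|+1/d)/d)$. Using (7), we can write
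$$P+\mu\mathbf e_1\mathbf e_1^\top=\Delta+E+\delta\mathbf 1\mathbf 1^\top.$$
Here $\Delta$ is diagonal with positive entries of order $d^{-1/2}$, and every absolute row sum of $E$ is $O(\log d/d)$.

Since $\|\Delta^{-1}E\|_{\infty\to\infty}=o(1)$, the Neumann series shows that all entries of $v=(\Delta+E)^{-1}\mathbf 1$ are positive and of order $\sqrt d$. The vector
$$\beta=\frac v{1+\delta\mathbf 1^\top v}$$
solves the system, and its entries are positive and of order one.

By (14), $\eta_i=O(d^{-1/2})$ for $i\ge2$, and $\sum_i\eta_i=O(1)$. Hence
$$c\le\alpha_x\le C\qquad(x\in S). \tag{15}$$
The optimality conditions show that $f=f_S$.

**Step 5: Inputs with unequal leading bits.** By (8), $P_i(y)\ge4\varphi_1/d$. Since $|r_i-\bar r_i|\le4$, convexity gives $|Q_i(y)|\le2(\Phi(0)-\Phi(4))$. Substituting in (11),
$$z_1f\ge\frac{4\varphi_1}d\sum_i\beta_i-O(d^{-1/2})\ge c.$$

**Step 6: Inputs with equal leading bits.** Fix such an input. Put
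$$t_i=\max(1,|p_i|),\qquad \sigma_i=\sigma(R_i+1-t_i,\,R_i+1+t_i),\qquad A_i=4\eta_i\sigma_i>0.$$
With $A_m=0$, equation (11) becomes
$$f=\sum_{i=1}^{m-1}A_ip_i=\sum_{j=2}^m(A_{j-1}-A_j)z_j. \tag{16}$$
The numbers $A_i$ depend on the input. We claim that they always satisfy
$$\frac{A_i}{A_{i-1}}=\theta_i\frac{\sigma_i}{\sigma_{i-1}}\le0.45\qquad(2\le i\le m-1). \tag{17}$$

Suppose first that $R_i>\sqrt d$. Then (8) gives $\sigma_i\le\sigma(0,R_i)=O(d^{-3/4})$ and $\sigma_{i-1}\ge\varphi_1/d$. By (14), the ratio is $O(d^{-1/4})$.

Now suppose that $R_i\le\sqrt d$. Then $y$ is within distance $\sqrt d+2$ of $y_i$. The triangle inequality, (10) and (13) give $\sigma_{i-1}=(1+o(1))q_i/4$. By (14), the ratio is $(1+o(1))4\sigma_i/q$. Since $R_i\ge2$ and $t_i\in\{1,2\}$,
$$\sigma_i\le\max\{\sigma(2,4),\sigma(1,5)\}=(\gamma+o(1))\,d^{-1/2}\,\frac{\sqrt5-1}4.$$
The ratio is therefore at most
$$\frac{\sqrt5-1}{2+\sqrt6-\sqrt2}+o(1)=0.407\ldots+o(1).$$
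This proves (17).

If $a=b$, then (16) vanishes. Otherwise let $j$ be the first position with $z_j\ne0$. The later coefficients in (16) are positive and sum to $A_j$. Therefore
$$z_jf\ge A_{j-1}-2A_j\ge\frac{A_{j-1}}{10}\ge\frac cd\left(\frac c{\sqrt d}\right)^{m-2}\ge d^{-m}.\qquad∎$$

### B.7 Proof of Theorem 4.1(b) and (c)

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{K_x:x\in S\}$, so that $\Pi f$ interpolates $f$ on $S$. Let $v$ interpolate the values $h(x)\log(\nu(x)/\alpha_x)$ on $S$. These values are $O(\sqrt d)$ by (15), so (3) gives $\|v\|=O(d^2)$. Since $g_t$ lies in the range of $\Pi$, we can write
$$f_t=f_S\log t+v+e_t+(f_0-\Pi f_0), \tag{18}$$
with $e_t$ also in that range.

*The initial noise.* Since $\Sigma\preceq K$, the centered Gaussian variable $(f_0-\Pi f_0)(x)$ has variance at most $\|K_x-\Pi K_x\|^2\le\kappa$. Thus, except with probability $4\cdot2^de^{-2d}\le e^{-d}$, both $f_0$ and $f_0-\Pi f_0$ are bounded in absolute value by $M/2$ everywhere. We work on this event.

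*The residual.* Put $\xi_x=h(x)e_t(x)$ and $\delta_x=\alpha_x/(t\nu(x))$. Substituting (18) in (1), and using $hf_S=1$ on $S$, gives
$$\frac t2\,\frac{d}{dt}\|e_t\|^2=\sum_{x\in S}\alpha_x\xi_x\left(\frac1{e^{\xi_x}+\delta_x}-1\right).$$

For $t\ge e^d$ we have $\delta_x\le e^{-d/2}$. A summand is positive only if $\log(1-\delta_x)<\xi_x<0$, in which case it is $O(e^{-d})$. A summand with $|\xi_x|\ge d^{-2}$ is at most $-cd^{-4}$. By (3), $\|e_t\|^2\le Cd^3\max_x\xi_x^2$, so there is such a summand whenever $\|e_t\|\ge1$.

Hence, for $t\ge e^d$, the quantity $\|e_t\|^2$ decreases at rate at least $cd^{-4}$ in $\log t$ whenever it is at least one. At $t=e^d$, the bounds $\|g_t\|\le\sqrt\kappa t$ and (3) give $\|e_t\|=O(e^d)$. It follows that $\|e_t\|\le1$ whenever $\log t\ge e^{3d}$.

*Inputs with $a\ne b$.* For $\log t\ge d^d$, part (a) and (18) give
$$hf_t\ge d^{-m}\log t-O(d^2)>0.$$

*Inputs with $a=b$.* Write $\nu(x)=\bar\nu e^{Mh(x)}$. On $S$ we have $v(x)=M+h(x)\log(\bar\nu/\alpha_x)$. The second term is odd under exchanging $a$ and $b$. This exchange preserves $S$ and $K$, so the interpolant of that term vanishes when $a=b$. On these inputs, therefore, $v=M\,\Pi\mathbf 1$.

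We show that $\Pi\mathbf 1=1+o(1)$ uniformly. Let $\vartheta=\varphi(1/2)$. Expanding $\varphi((1+r)/2)$ in powers of the positive semidefinite kernel $r=2u-1$ gives nonnegative coefficients and constant term $\vartheta$. Hence $K\succeq\vartheta\mathbf 1\mathbf 1^\top$ and $\|\mathbf 1\|^2\le1/\vartheta$.

For examples with different indices $i,l$, the kernel value is $\vartheta+O(|\rho_{il}|+1/d)$. Pairs with the same index form a fraction $O(1/m)$ of $S\times S$. By (7), the average $\bar K$ of the kernel over $S\times S$ is $\vartheta+o(1)$. Consequently
$$\|\mathbf 1-\Pi\mathbf 1\|^2\le\Big\|\mathbf 1-\frac1{\vartheta|S|}\sum_{x\in S}K_x\Big\|^2\le\frac1\vartheta-\frac2\vartheta+\frac{\bar K}{\vartheta^2}=o(1).$$
When $a=b$ and $\log t\ge d^d$, equation (18) now gives
$$f_t\ge(1-o(1))M-\sqrt\kappa-M/2>0.$$
This proves (b).

For (c), let $S$ be any set of $n$ inputs $(a^{(i)},b^{(i)})$. The value $f_S(a,b)$ depends on $a$ only through the $n$ distances $\operatorname{dist}(a,a^{(i)})\in\{0,\dots,m\}$. Suppose two integers $a<a'$ have the same list of distances. Then $f_S(a,a')=f_S(a',a')$, although these inputs have different labels. Exactness therefore requires $(m+1)^n\ge2^m$. ∎
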